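# Lower Bounds for Turning LP^MLN Programs into Disjunctive Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP^MLN attaches weights to the formulas of an answer set program, and under its standard semantics even hard formulas may be violated. Lee and Luo observed that a known transformation of formulas into rules does not preserve strong equivalence in this language. We determine what any translation of propositional programs into disjunctive rules (no negation in heads, no double negation) can achieve if it must work in every context, including contexts with hard rules. A program has such a translation with auxiliary atoms only if it has one without them, and a weighted conjunction of two atoms has none. When a translation exists, its least size is determined, up to a factor linear in the input size, by the number of distinct heads it needs. This number is $2^k$ for a formula of size $O(k)$. The lower bounds use no complexity assumption and tolerate any error below 1 in total variation. In contrast, if a single rule may contain a double negation, every program has a translation of linear size.

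## 1 Introduction

LP^MLN [10] combines the stable model semantics with the weights of Markov Logic. Two programs are strongly equivalent if they define the same distribution whatever program is added to both. Lee and Luo [8] and Wang et al. [16] characterized this relation.

One use of strong equivalence is to justify turning formulas into rules. Without weights, every propositional theory is strongly equivalent to a program with disjunction and negation in the heads [1]. Auxiliary atoms make the translation polynomial [2, 12] and remove negation from the heads [7]. Lee and Luo showed that the key step of [1], the rewriting of $(p\to q)\to r$, fails in LP^MLN for every choice of weights. This leaves open whether another translation succeeds, possibly with auxiliary atoms.

A small example shows the difficulty. The familiar way to remove the double negation from $w: a\leftarrow\neg\neg b$ is to write
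$$\alpha:\ b'\leftarrow\neg b,\qquad w:\ a\leftarrow\neg b'.$$
Add two copies of the hard constraint $\alpha:\ \leftarrow\neg a$ to each program. The original program cannot derive $a$, so $a$ has probability 0. The new program derives $a$ by violating the definition of $b'$, and $a$ has probability 1.

We show that no other use of auxiliary atoms avoids this problem. We associate with each propositional program $\mathsf F$ a number $\eta(\mathsf F)$, possibly infinite, defined from its soft here-and-there models. For translations into disjunctive rules that work in every context not mentioning the auxiliary atoms, we prove the following.

- A translation exists iff $\eta(\mathsf F)$ is finite, and then one exists without auxiliary atoms. There is none for $a\wedge b$, for $a\leftarrow\neg\neg b$, or for $(p\to q)\to r$.
- Disjunctions cannot be shortened. Every translation of $a_1\vee\dots\vee a_k$ has a head containing all $k$ atoms.
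- Every translation has at least $\eta(\mathsf F)$ rules. If $\eta(\mathsf F)$ is finite, some translation has size $O((\eta(\mathsf F)+1)|\mathsf F|)$. For an explicit formula of size $O(k)$, exactly $2^k$ rules are needed.

The lower bounds hold even if the two distributions are only required to overlap. They therefore also limit approximate strong equivalence, proposed as future work in [8], when error is measured in total variation. Our two restrictions are both needed: linear size is possible with one double negation, or if contexts have a bounded number of hard formulas.

For unweighted programs, semantic conditions for eliminating disjunction or negation are given in [3, 13]. We use the test programs of [11], a variant of the countermodel construction of [1], the saturation technique of [4], and Tseitin's encoding [14]. The reductions of LP^MLN to answer set programming in [6, 9] do not conflict with our bounds, because their target language has rules that cannot be violated.

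Section 2 reviews the semantics. Section 3 defines translations and treats the case without auxiliary atoms. Section 4 proves the lower bounds and Section 5 the upper bound. Section 6 relaxes the two restrictions.

## 2 Preliminaries

### 2.1 Review: LP^MLN and Soft HT Models

Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to$, and $\neg F$ abbreviates $F\to\bot$. A *program* is a finite multiset of weighted formulas $w:R$, where $w$ is a real number (*soft*) or the symbol $\alpha$ (*hard*). Unions keep all copies, so that weights add. The *size* $|\mathsf F|$ counts occurrences of atoms, connectives and weights.

A *pair* is an expression $\langle Y,X\rangle$, where $Y\subseteq X$ are sets of atoms. It is *total* if $Y=X$. In the logic of here-and-there (HT), the pair satisfies an atom iff the atom is in $Y$, and $\bot,\wedge,\vee$ are treated as usual. It satisfies $F\to G$ iff $X\models F\to G$ and the pair satisfies $G$ or fails $F$. If the pair satisfies $F$, then $X\models F$. It satisfies $\neg F$ iff $X\models\neg F$.

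A pair $\langle Y,X\rangle$ is a *soft HT model* of a program if it satisfies every formula of the program that is true in $X$. Otherwise it is a *countermodel*. Total pairs are always soft HT models. A set $X$ is a *soft stable model* iff $\langle Y,X\rangle$ is a countermodel for every $Y\subsetneq X$ [8, Section 4.1]. In particular, $\emptyset$ is always a soft stable model.

The *penalty* of $X$ is $(h,s)$, where $h$ is the number of hard formulas false in $X$ and $s$ is the total weight of the soft formulas false in $X$. The distribution $P_{\mathsf F}$ is supported on the soft stable models with least $h$, where it is proportional to $e^{-s}$. This is the value of the limit in [8, Section 2.1].

Programs $\mathsf F$ and $\mathsf G$ are *strongly equivalent* if $P_{\mathsf F\cup\mathsf H}=P_{\mathsf G\cup\mathsf H}$ for every program $\mathsf H$.

**Proposition 1** ([8, Theorem 2 and Section 4]). *Two programs are strongly equivalent iff they have the same soft HT models and their penalty functions differ by a constant.*

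### 2.2 Disjunctive Rules

For a set $D$ of atoms, $D\leftarrow\mathit{Body}$ denotes $\mathit{Body}\to\bigvee D$. A *disjunctive rule* $r$ has the form
$$D_r\leftarrow B_r,\ \neg C_r,$$
where the body is the conjunction of the atoms in $B_r$ and the negations of the atoms in $C_r$. The set $D_r$ is its *head*. A rule with empty head is a *constraint*. A *disjunctive program* consists of weighted disjunctive rules.

A set $D$ *cuts* $\langle N,M\rangle$ if $D\cap N=\emptyset$ and $D\cap M\ne\emptyset$. A formula *refutes* a pair if the pair is a countermodel of it. This does not depend on the weight.

**Lemma 1.** *The formula $D\leftarrow\mathit{Body}$ refutes $\langle N,M\rangle$ iff the pair satisfies $\mathit{Body}$ and is cut by $D$. Thus a disjunctive rule $r$ refutes it iff*
$$B_r\subseteq N,\qquad C_r\cap M=\emptyset,\qquad D_r\cap N=\emptyset,\qquad D_r\cap M\neq\emptyset .$$

*Proof.* Refutation means that $M$ satisfies the rule, while the pair satisfies the body and $D\cap N=\emptyset$. If the pair satisfies the body, so does $M$, and then $M$ satisfies the rule iff $D\cap M\ne\emptyset$. ∎

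Constraints, and negated formulas in general, refute nothing.

## 3 Translations into Disjunctive Programs

Throughout, $\mathsf F$ is a program with atom set $V$ and with $m$ hard formulas. Its soft HT models and countermodels are taken over $V$. For a second program $\mathsf G$, the atoms of $\mathsf G$ outside $V$ are called *auxiliary* and form a set $A$. A *context* is a program with no atom from $A$.

**Definition 1.** For a context $\mathsf H$ and a set $I$ of non-auxiliary atoms, let
$$\widetilde P_{\mathsf G\cup\mathsf H}(I)=\sum_{Z\subseteq A}P_{\mathsf G\cup\mathsf H}(I\cup Z).$$
Program $\mathsf G$ is a *translation* of $\mathsf F$ if $\widetilde P_{\mathsf G\cup\mathsf H}=P_{\mathsf F\cup\mathsf H}$ for every context $\mathsf H$. It is a *rough translation* if, for every context, some $I$ has positive probability under both distributions.

When $A=\emptyset$, a translation is a strongly equivalent program. A rough translation only has to keep the total variation distance below 1.

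We say that $\langle Y',X'\rangle$ lies *within* $\langle Y,X\rangle$ if $Y\subseteq Y'\subseteq X'\subseteq X$.

**Definition 2.** A set $D\subseteq V$ is a *head for* a countermodel $\langle Y,X\rangle$ of $\mathsf F$ if it cuts $\langle Y,X\rangle$ and cuts no soft HT model of $\mathsf F$ within $\langle Y,X\rangle$. A *head cover* of $\mathsf F$ is a family of nonempty subsets of $V$ that contains a head for every countermodel. We write $\eta(\mathsf F)$ for the least cardinality of a head cover, or $\infty$ if there is none.

Our main theorem is stated in three parts. Sections 4 and 5 each add one condition.

**Theorem on Head Covers.** *For every family $\mathcal D$ of nonempty subsets of $V$, the following are equivalent.*

*(a) $\mathcal D$ is a head cover of $\mathsf F$.*

*(b) $\mathsf F$ is strongly equivalent to a disjunctive program over $V$ whose nonempty heads belong to $\mathcal D$.*

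*Proof.* Assume (a). For each countermodel $\langle Y,X\rangle$, choose a head $D\in\mathcal D$ for it and take the rule
$$0:\ D\leftarrow Y,\ \neg(V\setminus X).$$
By Lemma 1, this rule refutes exactly the pairs within $\langle Y,X\rangle$ that $D$ cuts. These include $\langle Y,X\rangle$, and all of them are countermodels of $\mathsf F$. For each $w:R$ in $\mathsf F$ and each $X\subseteq V$ falsifying $R$, add the constraint $w:\ \leftarrow X,\neg(V\setminus X)$. The resulting program has the same soft HT models and penalties as $\mathsf F$, so Proposition 1 gives (b).

Assume (b). By Proposition 1, the two programs have the same countermodels. A rule $r$ that refutes $\langle Y,X\rangle$ also refutes every pair within it that $D_r$ cuts. Hence $D_r$ is a head for $\langle Y,X\rangle$. ∎

The existence of a head cover is a closure property.

**Theorem 1.** *Program $\mathsf F$ has a head cover iff its soft HT models satisfy the following condition:*

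$(\ast)$ *if $\langle Y,X\rangle$ and $\langle Y',X'\rangle$ are soft HT models and $Y\subseteq Y'\subseteq X$, then so is $\langle Y,X\cup X'\rangle$.*

*Deciding this condition is coNP-complete.*

*Proof.* Suppose that the premise of $(\ast)$ holds and $\langle Y,X\cup X'\rangle$ is a countermodel with head $D$. If $D$ meets $X$, it cuts $\langle Y,X\rangle$. Otherwise it avoids $Y'$ and meets $X'$, so it cuts $\langle Y',X'\rangle$. Both pairs lie within $\langle Y,X\cup X'\rangle$, a contradiction.

Conversely, assume $(\ast)$ and let $\langle Y,X\rangle$ be a countermodel. Consider the sets $X_1$ with $Y\subseteq X_1\subseteq X$ for which $\langle Y,X_1\rangle$ is a soft HT model. They include $Y$ and are closed under union by $(\ast)$. Let $X^*$ be the largest. Then $X^*\ne X$, so $D=X\setminus X^*$ cuts $\langle Y,X\rangle$.

Suppose that $D$ cuts a soft HT model $\langle Y',X'\rangle$ within $\langle Y,X\rangle$. Then $Y\subseteq Y'\subseteq X^*$ and $X'\not\subseteq X^*$. By $(\ast)$, $\langle Y,X^*\cup X'\rangle$ is a soft HT model, contradicting the choice of $X^*$. So $D$ is a head for $\langle Y,X\rangle$.

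A violation of $(\ast)$ can be guessed and checked in polynomial time. For hardness, take $\{0:\neg\neg\varphi\to a\wedge b\}$, where $a,b$ do not occur in $\varphi$. If $\varphi$ is unsatisfiable, there are no countermodels. If a set $X$ of atoms of $\varphi$ satisfies $\varphi$, then $\langle X,X\cup\{a\}\rangle$ and $\langle X,X\cup\{b\}\rangle$ violate $(\ast)$. ∎

**Example 1.** Each formula below violates $(\ast)$, whatever its weight.

| Formula | Two soft HT models | Countermodel |
|---|---|---|
| $a\wedge b$ | $\langle\emptyset,\{a\}\rangle$, $\langle\emptyset,\{b\}\rangle$ | $\langle\emptyset,\{a,b\}\rangle$ |
| $a\leftarrow\neg\neg b$ | $\langle\emptyset,\{a\}\rangle$, $\langle\emptyset,\{b\}\rangle$ | $\langle\emptyset,\{a,b\}\rangle$ |
| $(p\to q)\to r$ | $\langle\emptyset,\{p\}\rangle$, $\langle\{p\},\{p,q,r\}\rangle$ | $\langle\emptyset,\{p,q,r\}\rangle$ |

## 4 Lower Bounds with Auxiliary Atoms

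The *visible heads* of a disjunctive program $\mathsf G$ are the nonempty sets $D_r\cap V$, where $r$ is a rule of $\mathsf G$. Neither auxiliary atoms nor approximation can reduce the visible heads that are needed.

**Theorem on Head Covers (continued).** *Conditions (a) and (b) are equivalent to the following.*

*(c) $\mathsf F$ has a disjunctive rough translation whose visible heads belong to $\mathcal D$.*

### 4.1 Eliminating Auxiliary Atoms

Fix a disjunctive program $\mathsf G$, and let $Y\subsetneq X\subseteq V$.

**Definition 3.** A *witness* for $\langle Y,X\rangle$ is a set $Z\subseteq A$ such that, for every $Z'\subseteq Z$, some rule of $\mathsf G$ refutes $\langle Y\cup Z',X\cup Z\rangle$.

Witnesses play a role similar to the certificates for equivalence under projection in [5]. We detect them with the test program of [11], used for LP^MLN in [16]:
$$\mathsf T=\{0:y\mid y\in Y\}\ \cup\ \{0:x\leftarrow x'\mid x,x'\in X\setminus Y\}.$$
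If $M\cap V=X$, then $\langle N,M\rangle$ is a soft HT model of $\mathsf T$ iff $N\cap V$ is $Y$ or $X$. Hence $X$ is a soft stable model of $\mathsf F\cup\mathsf T$ iff $\langle Y,X\rangle$ is a countermodel of $\mathsf F$.

**Lemma 2.** *The pair $\langle Y,X\rangle$ has a witness iff $\mathsf G\cup\mathsf T$ has a soft stable model $M$ with $M\cap V=X$.*

*Proof.* Given $M$, put $Z=M\cap A$. Each pair $\langle Y\cup Z',M\rangle$ with $Z'\subseteq Z$ is a non-total soft HT model of $\mathsf T$, so a rule of $\mathsf G$ refutes it.

Conversely, let $Z$ be an inclusion-minimal witness, and suppose that $X\cup Z$ is not a soft stable model. Then $\mathsf G\cup\mathsf T$ has a non-total soft HT model $\langle N,X\cup Z\rangle$. Since $Z$ is a witness, $N\cap V\ne Y$. So $N=X\cup Z_1$ for some $Z_1\subsetneq Z$.

Take any $Z'\subseteq Z_1$ and a rule $r$ refuting $\langle Y\cup Z',X\cup Z\rangle$. Then $B_r\subseteq N$, the set $C_r$ avoids $X\cup Z$, and $D_r$ meets $X\cup Z$. Since $r$ does not refute $\langle N,X\cup Z\rangle$, its head must meet $N$. Hence $r$ refutes $\langle Y\cup Z',X\cup Z_1\rangle$. Thus $Z_1$ is a smaller witness, a contradiction. ∎

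The next lemma is the central step. However many rules a witness involves, the head of just one of them gives witnesses for all the pairs that it cuts within $\langle Y,X\rangle$.

**Lemma 3.** *If $\langle Y,X\rangle$ has a witness, then $\mathsf G$ has a visible head $D$ that cuts $\langle Y,X\rangle$ and such that every pair within $\langle Y,X\rangle$ cut by $D$ has a witness.*

*Proof.* Let $Z$ be a witness, and let $Q$ be the set of rules $q$ of $\mathsf G$ with
$$C_q\cap(X\cup Z)=\emptyset,\qquad D_q\cap X=\emptyset,\qquad D_q\cap Z\neq\emptyset .$$
Call $U\subseteq Z$ *closed* if $D_q$ meets $U$ for every $q\in Q$ with $B_q\subseteq Y\cup U$. The set $Z$ is closed. Choose an inclusion-minimal closed set $U$.

Some rule $r$ refutes $\langle Y\cup U,X\cup Z\rangle$. If $D_r$ avoided $X$, then $r$ would belong to $Q$ and $U$ would not be closed. Hence $D=D_r\cap V$ cuts $\langle Y,X\rangle$.

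Let $\langle Y',X'\rangle$ lie within $\langle Y,X\rangle$ and be cut by $D$. We show that $U$ is a witness for it. Let $Z'\subseteq U$.

*Case 1: $Z'=U$.* We have $B_r\subseteq Y'\cup U$, and $C_r$ avoids $X'\cup U$. The head $D_r$ avoids $Y'\cup U$ and meets $X'$. So $r$ refutes $\langle Y'\cup U,X'\cup U\rangle$.

*Case 2: $Z'\subsetneq U$.* Then $Z'$ is not closed, so some $q\in Q$ has $B_q\subseteq Y\cup Z'$ and $D_q\cap Z'=\emptyset$. Since $U$ is closed, $D_q$ meets $U$. By the definition of $Q$, the set $D_q$ avoids $Y'$ and $C_q$ avoids $X'\cup U$. So $q$ refutes $\langle Y'\cup Z',X'\cup U\rangle$. ∎

The new witness $U$ may violate hard rules of $\mathsf G$. A context can make those violations worth their cost.

**Lemma 4.** *Suppose that $\mathsf F$ and $\mathsf G$ each have fewer than $t$ hard formulas. Suppose also that the condition for a rough translation holds for all contexts with at most $t$ hard formulas. Then a non-total pair over $V$ has a witness iff it is a countermodel of $\mathsf F$.*

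*Proof.* Given $\langle Y,X\rangle$, let $\pi_X$ be the conjunction of the literals over $V$ that are true in $X$. Let $\mathsf H$ consist of $\mathsf T$ and $t$ copies of $\alpha:\neg\neg\pi_X$. These copies refute nothing, so they do not change the soft stable models.

In either $\mathsf F\cup\mathsf H$ or $\mathsf G\cup\mathsf H$, a set $M$ with $M\cap V=X$ violates fewer than $t$ hard formulas. Every other set violates at least $t$. So $X$ has marginal probability 1 if some soft stable model $M$ has $M\cap V=X$, and 0 otherwise.

The two distributions overlap, so they give $X$ the same probability. For $\mathsf F$ it is 1 iff $\langle Y,X\rangle$ is a countermodel. For $\mathsf G$ it is 1 iff the pair has a witness, by Lemma 2. ∎

*Proof of the equivalence with (c).* Condition (b) implies (c) directly. Assume (c) and apply Lemma 4 with $t$ large enough. Every countermodel $\langle Y,X\rangle$ of $\mathsf F$ has a witness. Take $D\in\mathcal D$ from Lemma 3. Every pair within $\langle Y,X\rangle$ cut by $D$ is non-total and has a witness, so it is a countermodel. Hence $D$ is a head for $\langle Y,X\rangle$, and (a) holds. ∎

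Contexts made of non-disjunctive rules suffice for this proof. Each copy of $\alpha:\neg\neg\pi_X$ can be replaced by the constraints $\alpha:\ \leftarrow\neg v$ for $v\in X$ and $\alpha:\ \leftarrow v$ for $v\in V\setminus X$.

**Example 1 Continued.** None of the three formulas has a disjunctive rough translation, with any number of rules and auxiliary atoms.

### 4.2 Head Width and Program Size

For unweighted nested programs, the translation of [12] needs at most two atoms per head. In LP^MLN, each further atom allowed in heads adds expressive power.

**Theorem 2.** *For every $k\geq1$ and every weight $w$, each disjunctive rough translation of $\{w:a_1\vee\dots\vee a_k\}$ has a head containing all of $a_1,\dots,a_k$.*

*Proof.* The pair $\langle\emptyset,V\rangle$ is a countermodel. A nonempty $D\subsetneq V$ cuts the soft HT model $\langle V\setminus D,V\rangle$, so it is not a head for that pair. Hence every head cover contains $V$. ∎

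For a formula $\varphi$ built from the atoms of $V$ with $\wedge$ and $\vee$, define
$$\mathsf F_\varphi=\Big\{\,0:\ \varphi\ \vee\bigwedge_{v\in V}(v\vee\neg v)\Big\}.$$
A *prime clause* of $\varphi$ is a minimal set $D\subseteq V$ with $V\setminus D\not\models\varphi$.

**Theorem 3.** *Program $\mathsf F_\varphi$ has a disjunctive translation. Every disjunctive rough translation of it has each prime clause of $\varphi$ as a visible head. For*
$$\varphi=(a_1\wedge b_1)\vee\dots\vee(a_k\wedge b_k),$$
*the program has size $O(k)$, and the least number of rules in a disjunctive translation, exact or rough, is $2^k$.*

*Proof.* The formula in $\mathsf F_\varphi$ is a classical tautology. Its countermodels are the pairs $\langle Y,X\rangle$ with $Y\not\models\varphi$ and $Y\neq X$. The set $V\setminus Y$ is a head for such a pair. So a head cover exists, and hence a translation.

Let $D$ be a prime clause. It is nonempty because $V\models\varphi$, so $\langle V\setminus D,V\rangle$ is a countermodel. Any head $D'$ for this pair is a subset of $D$. If $D'\neq D$, then $V\setminus D'\models\varphi$, and $D'$ cuts the soft HT model $\langle V\setminus D',V\rangle$ within the pair. So every head cover contains $D$.

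For the displayed formula, the prime clauses are the $2^k$ sets containing exactly one of $a_i,b_i$ for each $i$. This gives the lower bound. For the upper bound, take the rules $0:\bigvee D$ for these sets. If $Y\not\models\varphi$ and $x\in V\setminus Y$, some prime clause contains $x$ and avoids $Y$. If $Y\models\varphi$, none avoids $Y$. So these rules have the same countermodels as $\mathsf F_\varphi$, and all penalties are zero. ∎

For this formula, applying the distributive law gives the fewest possible rules, even when auxiliary atoms are allowed.

## 5 An Upper Bound by Saturation

We now show that each visible head costs only $O(|\mathsf F|)$ symbols.

**Theorem on Head Covers (continued).** *Conditions (a)–(c) are equivalent to the following.*

*(d) $\mathsf F$ has a disjunctive translation of size $O((|\mathcal D|+1)|\mathsf F|)$ whose visible heads belong to $\mathcal D$.*

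The implied constant is absolute. From here on, rules written without a weight have weight 0.

### 5.1 Reproducing the Weights

Let $S$ be a set of auxiliary atoms, to be chosen later. Take further auxiliary atoms $\mathit{ok}$ and $e_\varphi,c_\varphi$ for each subformula $\varphi$ of $\mathsf F$. The atom $e_\varphi$ guesses the truth value of $\varphi$, and $c_\varphi$ confirms the guess. Write $e^1$ for $e$ and $e^0$ for $\neg e$. Program $\mathsf E$ consists of
$$\begin{array}{ll}
e_\varphi & \text{for each subformula }\varphi,\\
c_v\leftarrow v,e_v\qquad c_v\leftarrow\neg v,\neg e_v & \text{for } v\in V,\\
c_\bot\leftarrow\neg e_\bot & \text{if }\bot\text{ occurs},\\
c_\varphi\leftarrow e_\psi^{\,i},\ e_\chi^{\,j},\ e_\varphi^{\,i\circ j} & \text{for }\varphi=\psi\circ\chi\text{ and } i,j\in\{0,1\},\\
\mathit{ok}\leftarrow \{c_\varphi\}_\varphi,\ S, &\\
w:\ \leftarrow\neg e_R & \text{for each } w:R\text{ in }\mathsf F,\\
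\alpha:\ \leftarrow\neg \mathit{ok} & \kappa\text{ copies}.
\end{array}$$
Here $\circ$ is $\wedge$, $\vee$ or $\to$, and $\kappa>m$. Unless stated otherwise, $\kappa=m+1$, so that $\mathsf E$ has size $O(|\mathsf F|+|S|)$.

For $X\subseteq V$, let
$$Z_X=\{e_\varphi\mid X\models\varphi\}\cup\{c_\varphi\}_\varphi\cup\{\mathit{ok}\}\cup S .$$
A set $M$ is *complete* if $M\cap A=Z_{M\cap V}$. For a set $I$ of non-auxiliary atoms, put $\hat I=I\cup Z_{I\cap V}$.

A *core* is a program $\mathsf K$ of rules $0:D\leftarrow\mathit{Body}$ over the atoms of $\mathsf E$, with $D\subseteq V\cup S$. Let $\mathsf G=\mathsf K\cup\mathsf E$. We use two properties.

- The core is *sound* if the following holds for every soft HT model $\langle N,M\rangle$ of $\mathsf G$ with $M$ complete: the pair $\langle N\cap V,M\cap V\rangle$ is a soft HT model of $\mathsf F$, and if this pair is total, then $S\subseteq N$.
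- A set $M$ *lifts* if, for every non-total soft HT model $\langle Y,M\cap V\rangle$ of $\mathsf F$, there is a soft HT model $\langle N,M\rangle$ of $\mathsf K$ with $N\cap V=Y$ and $M\setminus N\subseteq V\cup S$.

**Lemma 5.** *Let $\mathsf K$ be a sound core, $\mathsf H$ a context, and $M$ a soft stable model of $\mathsf G\cup\mathsf H$.*

1. *Each auxiliary atom in $M$ is in the head of a rule of $\mathsf G$ whose body is true in $M$. If $\mathit{ok}\in M$, then $M$ is complete.*
2. *If $I$ is a soft stable model of $\mathsf F\cup\mathsf H$, then $\hat I$ is a soft stable model of $\mathsf G\cup\mathsf H$ with the same penalty.*
3. *If $M$ lifts, then $M\setminus A$ is a soft stable model of $\mathsf F\cup\mathsf H$.*
4. *If every soft stable model of $\mathsf G\cup\mathsf H$ lifts, then $\widetilde P_{\mathsf G\cup\mathsf H}=P_{\mathsf F\cup\mathsf H}$.*

*Proof.* (1) For $a\in M\cap A$, some formula refutes $\langle M\setminus\{a\},M\rangle$. It must mention $a$, so it belongs to $\mathsf G$. Lemma 1 gives the first claim. If $\mathit{ok}\in M$, it follows that $M$ contains $S$ and every $c_\varphi$. Applying the first claim to the atoms $c_\varphi$ shows, by induction on $\varphi$, that $e_\varphi\in M$ iff $M\cap V\models\varphi$.

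(2) Let $\langle N,\hat I\rangle$ be a soft HT model of $\mathsf G\cup\mathsf H$. By soundness, $\langle N\setminus A,I\rangle$ is a soft HT model of $\mathsf F\cup\mathsf H$. Hence $N\setminus A=I$, and soundness gives $S\subseteq N$. By Lemma 1, the rules of $\mathsf E$ now force into $N$ first every $e_\varphi\in\hat I$, then every $c_\varphi$, and then $\mathit{ok}$. So $N=\hat I$.

Apart from rules of weight 0, the set $\hat I$ violates in $\mathsf G$ exactly the constraints $w:\ \leftarrow\neg e_R$ with $I\not\models R$. So the penalties agree.

(3) Let $I=M\setminus A$, and suppose that $\langle J,I\rangle$ is a non-total soft HT model of $\mathsf F\cup\mathsf H$. Obtain $N$ by lifting $\langle J\cap V,I\cap V\rangle$, taking $N=M$ if that pair is total. Then $\langle J\cup(N\cap A),M\rangle$ is a non-total soft HT model of $\mathsf K$ and of $\mathsf H$. Its components agree on all head atoms of $\mathsf E$, so it is also a soft HT model of $\mathsf E$. This contradicts the stability of $M$.

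(4) Suppose that $M$ is not complete, and let $I=M\setminus A$. By (1), $M$ violates at least $\kappa>m$ hard rules of $\mathsf G$. By (3) and (2), $\hat I$ is a soft stable model that violates at most $m$ of them. Both sets violate the same formulas of $\mathsf H$, so $M$ has probability 0. The complete soft stable models correspond bijectively to the soft stable models of $\mathsf F\cup\mathsf H$, with equal penalties. ∎

### 5.2 Reproducing the Soft HT Models

Let $\Phi$ be a classical CNF whose variables include $y_v,x_v$ for $v\in V$. An assignment $\sigma$ *describes* the sets $Y_\sigma=\{v\mid\sigma(y_v)=1\}$ and $X_\sigma=\{v\mid\sigma(x_v)=1\}$.

A Boolean circuit of size $O(|\mathsf F|)$ tests whether $\langle Y_\sigma,X_\sigma\rangle$ is a soft HT model of $\mathsf F$, by computing the value of every subformula in both worlds. Tseitin's encoding [14] therefore gives the following CNFs, each of size $O(|\mathsf F|)$.

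- For $D\subseteq V$, the satisfying assignments of $\Phi_D$ describe exactly the soft HT models cut by $D$.
- The satisfying assignments of $\Phi_{\neq}$ describe exactly the non-total soft HT models.

We embed such a CNF by saturation [4]. Let $S_\Phi$ consist of a new atom $s$ and a new atom $[\ell]$ for each literal $\ell$ over the variables of $\Phi$. Write $[\sigma]$ for the set of atoms $[\ell]$ with $\ell$ true under $\sigma$, and $\bar\ell$ for the complement of $\ell$. The *block* $\mathsf B(\Phi)$ consists of
$$\begin{array}{ll}
[q]\vee[\neg q]\qquad s\leftarrow[q],[\neg q] & \text{for each variable } q,\\
s\leftarrow[\bar\ell_1],\dots,[\bar\ell_j] & \text{for each clause }\ell_1\vee\dots\vee\ell_j,\\
{[\ell]}\leftarrow s & \text{for each literal }\ell,\\
{[y_v]}\leftarrow v\qquad[\neg x_v]\leftarrow\neg v & \text{for each } v\in V.
\end{array}$$

**Lemma 6.** *Suppose that $S_\Phi\subseteq M$. Then $\langle N,M\rangle$ is a soft HT model of $\mathsf B(\Phi)$ iff either $S_\Phi\subseteq N$, or $N\cap S_\Phi=[\sigma]$ for a satisfying assignment $\sigma$ with $N\cap V\subseteq Y_\sigma$ and $X_\sigma\subseteq M\cap V$.*

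*Proof.* Every head in the block meets $M$. By Lemma 1, the pair is a soft HT model iff $N$ meets the head of every rule whose body the pair satisfies. If $s\in N$, this says that $S_\Phi\subseteq N$. If $s\notin N$, the first line says that $N\cap S_\Phi=[\sigma]$ for an assignment $\sigma$. The second says that $\sigma$ satisfies $\Phi$, and the last gives the two inclusions. ∎

*Proof of the equivalence with (d).* Condition (d) implies (c) directly. Assume (a). For each $D\in\mathcal D$, take a copy of $\mathsf B(\Phi_D)$ on its own set $S_D$ of auxiliary atoms, together with the rule
$$D\leftarrow S_D .$$
Let $\mathsf K$ consist of all these rules, and let $S=\bigcup_D S_D$. Then $\mathsf K\cup\mathsf E$ has the required size and visible heads. By Lemma 5(4), it remains to check two claims.

*The core is sound.* Let $\langle N,M\rangle$ be a soft HT model of $\mathsf K\cup\mathsf E$ with $M$ complete, and put $Y=N\cap V$ and $X=M\cap V$. By Lemma 6, $S_D\subseteq N$ unless $D$ cuts a soft HT model of $\mathsf F$ within $\langle Y,X\rangle$. If $\langle Y,X\rangle$ were a countermodel, it would have a head $D\in\mathcal D$. Then $S_D\subseteq N$, and $D\leftarrow S_D$ would refute $\langle N,M\rangle$. If $Y=X$, no pair within $\langle Y,X\rangle$ can be cut, so $S\subseteq N$.

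*Every set $M$ lifts.* Let $\langle Y,X\rangle$ be a non-total soft HT model of $\mathsf F$, where $X=M\cap V$. Form $N$ from $M$ in two steps. First delete $X\setminus Y$. Then, for each $D\in\mathcal D$ that cuts $\langle Y,X\rangle$ and has $S_D\subseteq M$, shrink $S_D$ to $[\sigma]$, where $\sigma$ satisfies $\Phi_D$ and describes $\langle Y,X\rangle$.

By Lemma 6, the shrunken blocks do not refute $\langle N,M\rangle$. The other blocks do not either, since $N$ and $M$ agree on their head atoms. A rule $D\leftarrow S_D$ could refute the pair only if $D$ cut $\langle Y,X\rangle$ and $S_D\subseteq N$, which the construction excludes. ∎

Conditions (c) and (d) together determine the least size up to a linear factor.

**Corollary 1.** *If $\eta(\mathsf F)=\infty$, then $\mathsf F$ has no disjunctive rough translation. Otherwise the least size of a disjunctive translation, exact or rough, lies between $\eta(\mathsf F)$ and $O((\eta(\mathsf F)+1)|\mathsf F|)$.*

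In particular, a translatable program with $n$ atoms has a translation of size $O(2^n|\mathsf F|)$. The base 2 is optimal. For odd $n$, majority has a formula $\varphi$ over $\wedge,\vee$ of polynomial size [15]. It has $\binom{n}{(n+1)/2}$ prime clauses, so by Theorem 3 the program $\mathsf F_\varphi$ needs $\Omega(2^n/\sqrt n)$ rules.

## 6 Translations of Linear Size

### 6.1 Using One Double Negation

The rules of Cabalar and Ferraris [1] allow negation in heads. One such negation in the entire program removes all the obstacles above. This also gives a working replacement, with auxiliary atoms, for the transformation that Lee and Luo showed to fail.

**Theorem 4.** *Every program $\mathsf F$ has a translation of size $O(|\mathsf F|)$ that consists of disjunctive rules with at most two head atoms and one further rule $0:g\leftarrow\neg\neg \mathit{ok}$. That rule may be replaced by $0:g\vee\neg\mathit{ok}$.*

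*Proof.* Let $S_{\ne}$ be the set of auxiliary atoms of $\mathsf B(\Phi_{\neq})$, and let $S=S_{\neq}\cup\{g\}$. The core consists of this block and the rules
$$[x_v]\leftarrow e_v,\qquad v\leftarrow[y_v],\,g\qquad(v\in V),\qquad\qquad g\leftarrow\neg\neg \mathit{ok}.$$
The size is linear. We apply Lemma 5(4).

*The core is sound.* Let $\langle N,M\rangle$ be a soft HT model of $\mathsf K\cup\mathsf E$ with $M$ complete, and put $Y=N\cap V$ and $X=M\cap V$. By Lemma 1, $N$ contains $g$ and every $e_v$ with $v\in X$. Moreover,
$$\text{if } v\in X\text{ and }[y_v]\in N,\text{ then } v\in Y.\tag{1}$$
If $S_{\neq}\subseteq N$, then $Y=X$ by (1), and $S\subseteq N$.

Otherwise Lemma 6 gives $N\cap S_{\ne}=[\sigma]$, where $\langle Y_\sigma,X_\sigma\rangle$ is a non-total soft HT model of $\mathsf F$ within $\langle Y,X\rangle$. The rules $[x_v]\leftarrow e_v$ give $X\subseteq X_\sigma$, and (1) gives $Y_\sigma\subseteq Y$. So $\langle Y,X\rangle$ is this non-total soft HT model.

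*Every soft stable model $M$ lifts, in every context.* Let $\langle Y,X\rangle$ be a non-total soft HT model of $\mathsf F$, where $X=M\cap V$. If $g\notin M$, delete only $X\setminus Y$. This works because every rule whose head meets $V$ has $g$ in its body.

If $g\in M$, then Lemma 5(1) shows that $\mathit{ok}\in M$ and that $M$ is complete. Every complete set lifts: delete $X\setminus Y$ and shrink $S_{\neq}$ to $[\sigma]$, where $\sigma$ satisfies $\Phi_{\ne}$ and describes $\langle Y,X\rangle$. Lemma 6 handles the block. The remaining rules hold because $X_\sigma=X$, $Y_\sigma=Y$ and $g$ is kept.

Finally, $g\leftarrow\neg\neg\mathit{ok}$ and $g\vee\neg\mathit{ok}$ are satisfied by the same pairs, so they are interchangeable. ∎

### 6.2 Bounding the Hard Formulas in the Context

Suppose instead that a disjunctive translation only has to work for contexts with at most $t$ hard formulas. Let $s_t(\mathsf F)$ be the least size of such a program.

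**Theorem 5.** *For every $t\ge0$, $s_t(\mathsf F)=O(|\mathsf F|+t)$. For $t>m$, $s_t(\mathsf F)\ge\min\{t,\eta(\mathsf F)\}$.*

*Proof.* In the program of Theorem 4, replace $g\leftarrow\neg\neg\mathit{ok}$ by the fact $g$, and take $\kappa=m+t+1$. As before, the core is sound and complete sets lift.

Consider a context with at most $t$ hard formulas. By Lemma 5(2), $\hat\emptyset$ is a soft stable model violating at most $m+t$ hard formulas. By Lemma 5(1), an incomplete soft stable model violates at least $\kappa$, so it has probability 0. By Lemma 5(2) and (3), the complete soft stable models correspond bijectively to those of $\mathsf F$ in the same context, with equal penalties. This proves the upper bound.

For the lower bound, suppose that a program working for these contexts has fewer than $t$ rules. Then Lemma 4 applies. Together with Lemma 3, it shows as in Section 4.1 that the visible heads form a head cover. So there are at least $\eta(\mathsf F)$ rules. ∎

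**Example 1 Continued.** For each of the three formulas, $s_t=\Theta(t)$ as $t\to\infty$. Repeating a hard constraint is thus an optimal way, up to a constant factor, to protect the auxiliary atoms from the context.

## 7 Conclusion

For propositional LP^MLN programs and unrestricted contexts, head covers determine whether a disjunctive translation exists and which visible heads it needs. They also determine its least size up to a linear factor. Auxiliary atoms and approximation do not lower these requirements, while a single double negation gives linear size for every program.

The translation in Section 5 uses disjunction among auxiliary atoms even when all visible heads are singletons. We have not determined the least size of a translation with no disjunction at all, or the complexity of computing $\eta(\mathsf F)$.

## References

[1] P. Cabalar and P. Ferraris. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming* 7, 2007.

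[2] P. Cabalar, D. Pearce and A. Valverde. Reducing propositional theories in equilibrium logic to logic programs. *EPIA*, LNCS 3808, 2005.

[3] T. Eiter, M. Fink, H. Tompits and S. Woltran. On eliminating disjunctions in stable logic programming. *KR*, 2004.

[4] T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 1995.

[5] T. Eiter, H. Tompits and S. Woltran. On solution correspondences in answer-set programming. *IJCAI*, 2005.

[6] S. Hahn, T. Janhunen, R. Kaminski, J. Romero, N. Rühling and T. Schaub. plingo: A system for probabilistic reasoning in clingo based on LP^MLN. arXiv:2206.11515.

[7] T. Janhunen. On the effect of default negation on the expressiveness of disjunctive rules. *LPNMR*, 2001.

[8] J. Lee and M. Luo. Strong equivalence for LP^MLN programs. arXiv:1909.08998, 2019.

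[9] J. Lee, S. Talsania and Y. Wang. Computing LP^MLN using ASP and MLN solvers. *Theory and Practice of Logic Programming* 17, 2017.

[10] J. Lee and Y. Wang. Weighted rules under the stable model semantics. *KR*, 2016.

[11] V. Lifschitz, D. Pearce and A. Valverde. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2, 2001.

[12] D. Pearce, V. Sarsakov, T. Schaub, H. Tompits and S. Woltran. A polynomial translation of logic programs with nested expressions into disjunctive logic programs: preliminary report. arXiv:cs/0207071, 2002.

[13] J. Pührer and H. Tompits. Casting away disjunction and negation under a generalisation of strong equivalence with projection. *LPNMR*, 2009.

[14] G. S. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

[15] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms* 5, 1984.

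[16] B. Wang, J. Shen, S. Zhang and Z. Zhang. On the strong equivalences for LP^MLN programs. arXiv:1909.03764.
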